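# Optimal Regression Sketching via Coordinated Hashing

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far a sparse matrix $A\in\mathbb R^{n\times d}$ can be compressed if its sketch must later be combined with an independently computed sketch of $b\in\mathbb R^n$ to minimize $\|Ax-b\|_2^2$ up to a factor $1+\epsilon$. The best known method, linear sketching, takes $O(d^2\epsilon^{-1}\log n)$ bits however sparse $A$ is. Daliri, Freire, Li, and Musco asked whether this can be improved. We prove that, with $s$ non-zeros per row and $d\ge\log n$, the optimal size is
$$\Theta\Big(d^2\log n+\frac{sd}{\epsilon}\log\frac{ed}{s}\Big)\text{ bits},$$
for every budget for the sketch of $b$ between roughly $d/\epsilon$ and $n/d$. The upper bound coordinates a row sample of $A$ with a linear sketch of $b$. We also show that no linear sketch of $A$ benefits from sparsity, and we find all achievable sketch sizes, up to logarithmic factors, for guarantees that mix relative and additive error.

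## 1 Introduction

Least squares regression is a central application of randomized linear algebra (Woodruff, 2014). Given $A\in\mathbb R^{n\times d}$ and $b\in\mathbb R^n$, let $\mathrm{OPT}=\min_x\|Ax-b\|_2^2$. The standard goal is a *relative error* solution:
$$\|A\tilde x-b\|_2^2\le(1+\epsilon)\,\mathrm{OPT}.\tag{1}$$

We study this problem in the *sketching setting*. One process compresses $A$ to $\mathcal S(A)$, another compresses $b$ to $\mathcal S(b)$, and a decoder computes $\tilde x$ from the two sketches. They share a random seed and nothing else. This is the situation in dataset search, where many tables are sketched before a query $b$ arrives, and one sketch of $b$ must work with all of them. Such tables are often sparse, and we would like their sketches to be correspondingly small.

### 1.1 Prior Work

The smallest known sketches for (1) apply the same random matrix to both inputs.

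**Fact 1** (Sarlós, 2006; Clarkson and Woodruff, 2009). *Let $\epsilon\in(0,1]$ and let $G$ be a random sign matrix with $O(d/\epsilon)$ rows. For any fixed $A\in\mathbb R^{n\times d}$ and $B\in\mathbb R^{n\times m}$, with probability at least $999/1000$, the matrix $X_0=(GA)^+GB$ satisfies*
$$\|AX_0-B\|_F^2\le(1+\epsilon)\min_X\|AX-B\|_F^2 .$$

The matrix $GA$ is dense, so it takes $O(d^2/\epsilon)$ numbers, or $O(d^2\epsilon^{-1}\log n)$ bits. Clarkson and Woodruff (2009) proved this optimal for turnstile streams of general matrices. Epperly and Webber (2026) showed that no oblivious embedding does substantially better in the sketch-and-solve method.

Daliri et al. (2025) used coordinated sampling to exploit sparsity in the sketching setting. Their sketch of $A$ has $O(sd/\epsilon)$ numbers when $A$ has $s$ non-zeros per row. However, it only guarantees cost $\mathrm{OPT}+\epsilon\|b\|_2^2$, which can be far above $\mathrm{OPT}$ when $A$ predicts $b$ well. They left open whether linear sketching can be beaten for guarantee (1); see their footnote 1.

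### 1.2 Sampling Based Relative Error Regression

To see the obstacle, let $a$ be a random sign vector with its $i$th entry set to zero. Take $A=[a,e_i]$ and $b=a\pm e_i$. Then $\mathrm{OPT}=0$, so the decoder must learn $b_i$. Nothing in $b$ distinguishes this entry, so a small sample of $b$ will miss it. A linear sketch succeeds because the contribution of $a$ can be subtracted. But the subtraction uses sums of many rows of $A$, and in general such sums are dense.

The obstacle disappears if either input is available in full. Given $A$, the decoder needs only the $O(d/\epsilon)$ numbers $Gb$. Given $b$, it needs only $O(d\log d+d/\epsilon)$ rows of $A$, sampled by leverage scores (Woodruff, 2014). The question is therefore what it costs to compress both inputs at once.

### 1.3 Our Results

A *$(K,L)$-scheme* uses $K$ bits for $\mathcal S(A)$ and $L$ bits for $\mathcal S(b)$. It must succeed with probability at least $99/100$ on every fixed input in which $A$ has at most $s$ non-zeros per row. When counting bits, we assume that the entries are integers of magnitude at most $n$, and that $4\le d\le n$ and $1\le s\le d$. Below, $C$ is a large absolute constant and $\epsilon_0>0$ is a small one.

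**Theorem 2 (Main Result).** *Let $\epsilon\in(0,1)$, $d\ge\log n$, and $Cd\epsilon^{-1}\log^2n\le L\le(n\log n)/d$. The smallest $K$ for which a $(K,L)$-scheme achieves (1) is*
$$K=\Theta\Big(d^2\log n+\frac{sd}{\epsilon}\log\frac{ed}{s}\Big).$$
*For $d<\log n$ the same bounds hold, with $O(d\epsilon^{-1}\log\log n)$ added to the upper bound.*

This resolves the question of Daliri et al. (2025). Relative error has a fixed cost of $d^2$ numbers, even with one non-zero per row. Beyond that, accuracy costs no more than it does in their additive guarantee. For example, with $s=O(1)$ and $\epsilon=1/d$, the sketch shrinks from $d^3$ numbers to $d^2$. The bound is also new for dense matrices, where it replaces the product $\epsilon^{-1}\log n$ by the sum $\epsilon^{-1}+\log n$.

The upper bound comes from a method we call *coordinated hashing*. It first gives a matrix product sketch whose error depends only on the part of $B$ outside the column span of $A$.

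**Theorem 3 (Matrix Products with Residual Error).** *Let $A\in\mathbb R^{n\times d}$, $B\in\mathbb R^{n\times m}$ and $\epsilon\in(0,1)$. There is a sketch of $A$, consisting of $O(1/\epsilon^2)$ weighted rows and $O(d^2)$ other numbers, and a linear sketch of $B$ with $O(d+\epsilon^{-2}\log n)$ rows, from which one can compute $W$ such that, with probability at least $99/100$,*
$$\|W-A^TB\|_F\le\epsilon\,\|A\|_F\min_X\|AX-B\|_F .$$

Taking $X=0$ gives the usual error $\epsilon\|A\|_F\|B\|_F$. Changing the sampling weights gives the following.

**Theorem 4 (Sketched Regression).** *For real inputs and $\epsilon\in(0,1)$, guarantee (1) can be achieved with probability at least $99/100$ from a sketch of $A$ with $O(d/\epsilon)$ weighted rows and $O(d^2)$ other numbers, and a linear sketch of $b$ with $O(d\epsilon^{-1}\log n)$ entries.*

Both algorithms run in polynomial time, and Theorem 4 is within a factor $O(\log n)$ of the optimal $K$. We remove that factor with a quantization step, for which we do not claim an efficient implementation.

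One might hope to interpolate smoothly between the additive and relative guarantees. In fact there are only two optimal choices.

**Theorem 5 (Mixed Error).** *Let $0<\gamma\le\epsilon\le\epsilon_0$ and $n\ge d^2/\gamma$. The guarantee*
$$\|A\tilde x-b\|_2^2\le(1+\epsilon)\,\mathrm{OPT}+\gamma\|b\|_2^2\tag{2}$$
*is achievable with $(K,L)=\big(\tilde O(sd/\epsilon),\tilde O(d/\gamma)\big)$ and with $(K,L)=\big(\tilde O(d^2+sd/\epsilon),\tilde O(d/\epsilon)\big)$. Conversely, every scheme for (2) has $K=\Omega(sd/\epsilon)$, has $L=\Omega(d/\epsilon)$, and has either $K=\Omega(d^2)$ or $L=\Omega(d/\gamma)$.*

Finally, the savings depend on treating $A$ nonlinearly and as a whole.

**Theorem 6 (Linear Sketches, Joins, and Streams).** *Let $\epsilon\le\epsilon_0$ and $n\ge(d^2/\epsilon)^5$. Even for $s=1$, guarantee (1) requires $\Omega(d^2\epsilon^{-1}\log n)$ bits for each of the following:*

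1. *a sketch that is a linear function of the entries of $A$, if $L\le n^{1/4}$;*
2. *the sketches of two column blocks $A=[A^1,A^2]$ that are compressed separately, if $L\le n^{1/4}$;*
3. *the memory of an algorithm that reads the columns of $[A,b]$ once, in arbitrary order.*

In this range of $n$, part 3 extends the Clarkson–Woodruff lower bound to matrices with one non-zero per row and to streams that never revisit an entry.

### 1.4 Example Applications

**Dataset Search.** Our sketch contains $A^TA$, so the decoder can evaluate the distance $\|A(x-x')\|_2$ between candidate solutions. Given $O(\log q)$ independent copies, it can return the candidate with the smallest median distance to the others. After adjusting $\epsilon$ by a constant, one query then obtains (1) for all of $q$ tables. The query sketch is linear, so it can be maintained as $b$ changes.

**Regularization After Sketching.** Let $\psi:\mathbb R^d\to[0,\infty]$ be convex and let $F(x)=\|Ax-b\|_2^2+\psi(x)$. Suppose $\tilde x$ satisfies (1) and $\hat x$ minimizes $\|A(x-\tilde x)\|_2^2+\psi(x)$, a function the decoder knows. With $x^*=A^+b$, strong convexity in $Ax$ gives, for every $x$ with $\psi(x)<\infty$,
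$$F(\hat x)-F(x)\le2\langle A(\hat x-x),A(\tilde x-x^*)\rangle-\|A(\hat x-x)\|_2^2\le\|A(\tilde x-x^*)\|_2^2\le\epsilon F(x).$$
So the same sketches give relative error simultaneously for ridge regression, the lasso, and regression on every subset of the columns.

### 1.5 Notation and Preliminaries

**Linear Algebra Notation.** We write $A_i$ for the $i$th row of $A$, viewed as a column vector. Let $\Gamma=A^TA$, let $\Gamma^+$ be its pseudoinverse, and let $\Gamma^{+/2}=(\Gamma^+)^{1/2}$. The leverage scores $\ell_i=A_i^T\Gamma^+A_i$ sum to at most $d$. For $x^*=\Gamma^+A^Tb$ and every $x$,
$$\|Ax-b\|_2^2=\mathrm{OPT}+\|A(x-x^*)\|_2^2.\tag{3}$$

**Other Notation.** Logarithms are base 2, $[n]=\{1,\dots,n\}$, and $\tilde O$ hides powers of $\log n$. As in Daliri et al. (2025), hash functions are fully random and the seed is not charged. Entropy and mutual information are $\mathsf H$ and $\mathsf I$. In the lower bounds, both are always conditioned on the seed, which includes all randomness of the scheme. We use the following standard facts (see Cover and Thomas, 2006).

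**Fact 7.** *Let $Z=(Z_1,\dots,Z_N)$ have independent coordinates, and let $Y$ be any random variable.*

*(a) The average of $\mathsf I(Z_T;Y)$ over all $r$-element sets $T\subseteq[N]$ is at most $\frac rN\mathsf I(Z;Y)$.*

*(b) Suppose each $Z_u$ is uniform on $Q\ge2$ symbols and can be guessed from $(Y,Z_1,\dots,Z_{u-1})$, with error probability at most $0.03$ on average over $u$. Then $\mathsf H(Z\mid Y)\le\frac14N\log Q$, and so $\mathsf I(Z;Y)\ge\frac34N\log Q$.*

Part (a) follows from Han's inequality. Part (b) follows from the chain rule, Fano's inequality and concavity, since the binary entropy of $0.03$ is below $0.2$.

## 2 Matrix Product Sketching with Coordinated Hashing

We sample rows of $A$ using a shared hash function $h$. The process holding $B$ does not know the sampling probabilities, so it prepares for all of them. For each rate $2^{-j}$, it subsamples its rows using $h$ and stores a CountSketch of the survivors (Charikar et al., 2002). Every sampled row of $A$ can then be paired with a bucket containing the matching row of $B$.

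That bucket also contains other rows, whose contribution can be much larger than the residual. We could correct for this by storing the corresponding bucket of $A$, at a cost of $d$ numbers per sample. However, the estimator is linear in $B$, so it needs only a weighted *sum* of these corrections. That sum is a single $d\times d$ matrix.

Hashing at nested sampling rates is due to Indyk and Woodruff (2005), and linear sketches have been used to simulate importance sampling for regression (Mahabadi et al., 2022). The correction has the form of the regression estimator from survey sampling (Cassel et al., 1976).

> **Algorithm 1: Coordinated Hashing**
>
> **Input:** A seed and an integer $k\ge1$. The process holding $A$ also has weights $\pi_i\ge0$ with $\sum_i\pi_i\le1$.
>
> 1. From the seed, draw independent uniform $h(i)\in[0,1]$, $g(i)\in[k]$ and $\sigma(i)\in\{\pm1\}$ for $i\in[n]$. Independently draw $G$ from Fact 1 with $\epsilon=1$. Set $J=\lceil\log n\rceil$.
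> 2. For $0\le j\le J$ and $t\in[k]$, define $\Pi_{(j,t),i}=\sigma(i)\,\mathbb 1[g(i)=t]\,\mathbb 1[h(i)\le2^{-j}]$.
> 3. **Sketch of $B$:** return $\{GB,\Pi B\}$.
> 4. Let $\lambda_i$ be the smallest integer power of two that is at least $\max(k\pi_i,2^{-J})$. Set $p_i=\min(1,\lambda_i)=2^{-j_i}$ and $\mathcal I=\{i:h(i)\le p_i\}$.
> 5. Define $\Phi\in\mathbb R^{n\times n}$ to have $i$th row $\frac{\sigma(i)}{p_i}\Pi_{(j_i,g(i))}$ for $i\in\mathcal I$, and zero rows elsewhere.
> 6. **Sketch of $A$:** return $\{(i,p_i,A_i)_{i\in\mathcal I},\ GA,\ \Gamma,\ A^T\Phi A\}$.

> **Algorithm 2: Corrected Matrix Multiplication**
>
> **Input:** The two sketches from Algorithm 1.
>
> 1. Compute $X_0=(GA)^+GB$.
> 2. Compute $A^T\Phi B=\sum_{i\in\mathcal I}\frac{\sigma(i)}{p_i}A_i\,(\Pi B)_{(j_i,g(i))}^T$.
> 3. Return $W=A^T\Phi B+(\Gamma-A^T\Phi A)X_0$.

Since $k\pi_i\le\lambda_i\le2k\pi_i+1/n$, we have
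$$\mathbb E|\mathcal I|=\sum_ip_i\le\sum_i\lambda_i\le3k,\qquad\text{and}\qquad p_i\ge k\pi_i\ \text{ whenever }p_i<1.\tag{4}$$
The analysis rests on the following lemma, proven in Appendix A. It shows that the noise from hash collisions can be bounded independently of the sampling rates.

**Lemma 8.** *We have $\mathbb E\Phi=I$. For every fixed matrix $V$ with $n$ rows and every fixed $y\in\mathbb R^n$,*
$$\mathbb E\|V^T(\Phi-I)y\|_2^2\le\sum_{i:\,p_i<1}\frac{\|V_i\|_2^2\,y_i^2}{p_i}+\frac2k\|V\|_F^2\|y\|_2^2 .$$

**Proof of Theorem 3.** Assume $A\ne0$ and set $\pi_i=\|A_i\|_2^2/\|A\|_F^2$. With $Y=B-AX_0$, the definition of $W$ gives
$$W-A^TB=A^T(\Phi-I)Y.\tag{5}$$
Condition on $G$. This fixes $Y$ and leaves the distribution of $\Phi$ unchanged. Applying Lemma 8 to each column of $Y$ and using (4),
$$\mathbb E\big[\|W-A^TB\|_F^2\mid G\big]\le\frac3k\|A\|_F^2\|Y\|_F^2 .$$
By Fact 1 and Markov's inequality, each of the following fails with probability at most $1/1000$:
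$$\|Y\|_F^2\le2\min_X\|AX-B\|_F^2,\qquad|\mathcal I|\le3000k,\qquad\|W-A^TB\|_F^2\le\frac{3000}k\|A\|_F^2\|Y\|_F^2 .$$
Take $k=\lceil6000/\epsilon^2\rceil$, and declare failure if the sample is too large. ∎

## 3 Sketched Regression

We first prove Theorem 4. We then compress the sampled rows to obtain the upper bound in Theorem 2.

**Proof of Theorem 4.** Run Algorithms 1 and 2 with $B=b$ and $\pi_i=\ell_i/d$, and return $\tilde x=\Gamma^+W$. Write $x_0=(GA)^+Gb$, $y=b-Ax_0$ and $U=A\Gamma^{+/2}$, so that $\|U_i\|_2^2=\ell_i$. Since $\|A\Gamma^+v\|_2=\|\Gamma^{+/2}v\|_2$ for all $v$, identity (5) gives
$$\|A(\tilde x-x^*)\|_2=\|U^T(\Phi-I)y\|_2 .$$
By Lemma 8 and (4), the square of the right side has expectation at most $3d\|y\|_2^2/k$, given $G$. As before, with probability at least $997/1000$ we have $|\mathcal I|\le3000k$ and $\|A(\tilde x-x^*)\|_2^2\le6000d\cdot\mathrm{OPT}/k$. Take $k=\lceil6000d/\epsilon\rceil$ and apply (3). ∎

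**Optimized Method.** We now reduce the cost of each sampled value to $O(1)$ bits on average. Entrywise rounding does not suffice, because $A$ may be badly conditioned and $\mathrm{OPT}$ may be zero. Instead, we replace each row by a random integer vector with the same mean and comparable leverage. The correction matrix can then still be stored exactly.

The next lemma is a standard net argument (see Barvinok, 2014), which we prove in Appendix A. Unbiased quantization by sampling from a convex hull also appears in Gandikota et al. (2021).

**Lemma 9.** *Every finite nonempty set $\mathcal L=-\mathcal L\subset\mathbb R^s$ has a subset $\mathcal N$ with $|\mathcal N|\le5^s$ and $\mathcal L\subseteq\operatorname{conv}(2\mathcal N)$.*

**Proof of the upper bound in Theorem 2.** Keep the notation of the last proof, with $k=\lceil70000d/\epsilon\rceil$. The assumed range of $L$ implies $d/\epsilon\le n$, so $k=O(n)$.

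*Quantization.* For $T\subseteq[d]$ of size $s$ and a power of two $\lambda$, define
$$\mathcal L(T,\lambda)=\{a\in\mathbb Z^d:\ \operatorname{supp}(a)\subseteq T,\ \|a\|_\infty\le n,\ a^T\Gamma^+a\le\lambda d/k\}.$$
Let $\mathcal N(T,\lambda)$ be the first subset, in some fixed order, that satisfies Lemma 9. The decoder can construct it from $\Gamma$.

Choose a set $T_i$ of size $s$ containing the support of $A_i$. Then $A_i\in\mathcal L(T_i,\lambda_i)$, so some distribution on $\mathcal N(T_i,\lambda_i)$ has mean $A_i/2$. Let $m_i=\lambda_i/p_i$, a positive integer. Draw $\nu_{i,1},\dots,\nu_{i,m_i}$ from this distribution, independently of each other and of all other randomness. Set
$$\hat A_i=\frac2{m_i}\sum_{u=1}^{m_i}\nu_{i,u},\qquad\tilde x=\Gamma^+\big(\hat A^T\Phi b+(\Gamma-\hat A^T\Phi A)x_0\big).$$

*Error.* The rows of $\hat U=\hat A\Gamma^{+/2}$ are independent and satisfy
$$\mathbb E\hat U_i=U_i,\qquad\mathbb E\|\hat U_i-U_i\|_2^2\le\frac{4\lambda_id}{km_i}=\frac{4p_id}k .$$
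By (4), $\mathbb E\|\hat U_i\|_2^2\le5p_id/k$ whenever $p_i<1$, and $\mathbb E\|\hat U\|_F^2\le13d$. The computation behind (5) now gives
$$\|A(\tilde x-x^*)\|_2=\|\hat U^T(\Phi-I)y+(\hat U-U)^Ty\|_2 .$$
Given $G$ and $\hat U$, the first vector has mean zero and the second is fixed. Lemma 8 therefore yields
$$\mathbb E\big[\|A(\tilde x-x^*)\|_2^2\mid G\big]\le(5+26+4)\frac dk\|y\|_2^2 .$$
By Fact 1, Markov's inequality and (3), guarantee (1) holds with probability at least $998/1000$.

*Size.* We store $GA$, $\Gamma$ and $\hat A^T\Phi A$. Their entries are dyadic rationals with numerators and denominators bounded by $n^{O(1)}$, so they take $O(d^2\log n)$ bits. The decoder also needs
$$\hat A^T\Phi b=\sum_{i\in\mathcal I}\sum_{u=1}^{m_i}\frac{2\sigma(i)}{\lambda_i}\,\nu_{i,u}\,(\Pi b)_{(j_i,g(i))}.$$
For this it suffices to store the unordered multiset of tuples $(\lambda_i,g(i),\sigma(i),T_i,\nu_{i,u})$ in the sum. Its expected size is $\sum_ip_im_i\le3k$. We declare failure if its size exceeds $N=3000k$, which has probability at most $1/1000$.

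There are $O(\log n)$ possible values of $\lambda_i$, and hence $P=O\big(k\binom ds5^s\log n\big)$ possible tuples. The number of bits needed for the multiset is
$$\Big\lceil\log\binom{P+N}N\Big\rceil=O\Big(N\log\frac{e(P+N)}N\Big)=O\Big(k\Big(s\log\frac{ed}s+\log\log n\Big)\Big).$$
Since $s\log(ed/s)\ge\log d$, the last term is absorbed when $d\ge\log n$. Finally, $\mathcal S(b)$ consists of $O(k\log n)$ integers of magnitude at most $n^2$, so it fits in $L$ bits. ∎

## 4 Lower Bounds

As noted in Section 1.2, the $d^2$ term cannot come from a one-way communication argument. We instead hide about $d/2$ entries of $b$ among the entries of one of about $d/2$ columns of $A$. The sketch of $b$ cannot tell which entries are hidden. The sketch of $A$ cannot tell which column hides them, so it must pay for all the hidden entries once per column. The argument is in the spirit of lower bounds for the generalized addressing function (Babai et al., 2003; Bar-Yossef et al., 2002).

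Let $r=\lfloor d/2\rfloor$, let $m\ge1$ satisfy $r(m+1)\le n$, and let $\Sigma$ be a set of $Q\ge2$ non-zero integers of magnitude at most $n$. Draw a uniformly random partition $\mathcal P=(T_0,T_1,\dots,T_r)$ of $[r(m+1)]$ with $|T_0|=r$ and $|T_c|=m$ for $c\ge1$. Independently draw $v$ uniformly from $\Sigma^n$.

Write $v_T$ for the list of entries of $v$ in $T$, and $v|_T$ for $v$ with all other entries set to zero. Define
$$A=\big[\,v|_{T_1},\dots,v|_{T_r},\ (e_i)_{i\in T_0}\,\big],\qquad b^c=v|_{T_0\cup T_c}\quad(c\in[r]),$$
appending a zero column to $A$ if $d$ is odd. Each row of $A$ has at most one non-zero. Each $b^c$ lies in the column span of $A$, with coefficients $v_{T_0}$ on the unit vectors.

**Lemma 10.** *Suppose that, for every $c$, the entries of $v_{T_0}$ can be guessed from $\mathcal S(A)$ and $\mathcal S(b^c)$ with average error probability at most $0.03$. Then*
$$\frac34\,r\log Q\le\frac{rL}{m+r}+\frac Kr .$$

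**Proof.** Put $M=\mathcal S(A)$ and $M_c=\mathcal S(b^c)$. The list $v_{T_0}$ is uniform and independent of $\mathcal P$. By Fact 7(b) and the chain rule,
$$\tfrac34r\log Q\le\mathsf I(v_{T_0};M_c\mid\mathcal P)+\mathsf I(v_{T_0};M\mid M_c,\mathcal P).\tag{6}$$

Let $V=T_0\cup T_c$. For a fixed seed and partition, $M_c$ is a function of $v_V$, and this function depends on the partition only through $V$. Given $V$, the set $T_0$ is a uniform $r$-element subset of $V$. By Fact 7(a), the first term of (6) is at most $rL/(m+r)$.

Given $\mathcal P$, the string $M_c$ is determined by $(v_{T_0},v_{T_c})$, while $v_{T_0}$ is independent of $(M,v_{T_c})$. So the second term is at most
$$\mathsf I(v_{T_0},M_c;M\mid\mathcal P)\le\mathsf I(v_{T_0},v_{T_c};M\mid\mathcal P)=\mathsf I(v_{T_c};M\mid\mathcal P).$$
The lists $v_{T_1},\dots,v_{T_r}$ are independent given $\mathcal P$. By Fact 7(a), the last quantity averages to at most $K/r$ over $c$. Averaging (6) proves the lemma. ∎

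The second term of Theorem 2 is needed even for additive error and even if the decoder sees all of $b$. We prove this in Appendix A.

**Lemma 11.** *Let $\epsilon\le\epsilon_0$ and $n\ge d/\epsilon$. For any $L$, a $(K,L)$-scheme that guarantees $\|A\tilde x-b\|_2^2\le\mathrm{OPT}+2\epsilon\|b\|_2^2$ has $K=\Omega\big(\frac{sd}\epsilon\log\frac{ed}s\big)$.*

**Proof of the lower bound in Theorem 2.** Take $\Sigma=[n]$ and $m=\lfloor n/r\rfloor-1$. Since $r\ge2$, we have $m+r\ge n/r\ge2n/d$. All of the instances have $\mathrm{OPT}=0$, so a successful decoder recovers $v_{T_0}$ exactly. With $L\le(n\log n)/d$, Lemma 10 gives
$$\tfrac34r\log n\le\tfrac12r\log n+K/r .$$
Hence $K\ge\frac14r^2\log n$. For $\epsilon\le\epsilon_0$, Lemma 11 supplies the second term. For $\epsilon>\epsilon_0$, that term is $O(d^2)$ and is already covered. ∎

Theorems 5 and 6 are proven in Appendices B and C.

## A Supporting Proofs

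**Proof of Lemma 8.** The diagonal entries $\Phi_{ii}=\mathbb 1[h(i)\le p_i]/p_i$ are independent, with mean $1$ and variance $1/p_i-1$. For $l\ne i$ we have $\Phi_{il}=\sigma(i)\sigma(l)\xi_{il}$, where
$$\xi_{il}=\frac{\mathbb 1[g(i)=g(l)]\ \mathbb 1[h(i)\le p_i]\ \mathbb 1[h(l)\le p_i]}{p_i},\qquad\mathbb E\xi_{il}^2=\frac1k .$$
Thus $\mathbb E\Phi=I$, and
$$V^T(\Phi-I)y=\sum_i(\Phi_{ii}-1)y_iV_i+\sum_{i<l}\sigma(i)\sigma(l)\big(\xi_{il}y_lV_i+\xi_{li}y_iV_l\big).$$
Given $g$ and $h$, the constant $1$ and the products $\sigma(i)\sigma(l)$ for $i<l$ are orthonormal random variables. The expected squared norm is therefore
$$\sum_i\Big(\frac1{p_i}-1\Big)y_i^2\|V_i\|_2^2+\sum_{i<l}\mathbb E\|\xi_{il}y_lV_i+\xi_{li}y_iV_l\|_2^2 .$$
The second sum is at most $\frac2k\sum_{i\ne l}y_l^2\|V_i\|_2^2$, which proves the bound. ∎

**Proof of Lemma 9.** The case $\mathcal L=\{0\}$ is trivial. Otherwise $\|f\|=\max_{a\in\mathcal L}\langle f,a\rangle$ is a norm on the span of $\mathcal L$. By the volume bound, its unit sphere has a $\frac12$-net of size at most $5^s$. For each net point $f'$, put into $\mathcal N$ a point $\nu\in\mathcal L$ with $\langle f',\nu\rangle=1$.

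If $f$ is a unit vector within distance $\frac12$ of $f'$, then $\langle f,2\nu\rangle\ge1=\max_{a\in\mathcal L}\langle f,a\rangle$. So no hyperplane strictly separates a point of $\mathcal L$ from $\operatorname{conv}(2\mathcal N)$. ∎

**Proof of Lemma 11.** Set
$$\omega=\lfloor d/s\rfloor,\qquad\Lambda=\Big\lfloor\sqrt{s/(800\epsilon)}\Big\rfloor^2,\qquad\mu=\Big\lfloor\frac\Lambda{800s}\Big\rfloor,\qquad m=\mu s\omega .$$
For small enough $\epsilon_0$, we have $\mu\ge1$ and $\mu=\Theta(1/\epsilon)$. We use $s\omega$ columns, split into $s$ groups of size $\omega$. Any remaining columns are zero and are ignored.

Let $R$ have $m$ rows. Independently in each row and group, place one entry with uniformly random position and sign, and magnitude 1. Let $A$ be $R$ stacked on $\sqrt\Lambda I$, padded with zero rows. This is a legal input, since $m+s\omega\le d/\epsilon\le n$ and $\sqrt\Lambda\le n$.

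For the query $b=e_i$ with $i\le m$, we have $x^*=(R^TR+\Lambda I)^{-1}R_i$. Since $t^2/(t+\Lambda)^2\le t/\Lambda$ for $t\ge0$,
$$\|\Lambda x^*-R_i\|_2^2\le\frac{R_i^TR^TRR_i}\Lambda=\frac1\Lambda\sum_l\langle R_i,R_l\rangle^2 .$$
For $l\ne i$, $\mathbb E\langle R_i,R_l\rangle^2=s/\omega$. So the right side has expectation at most $(s^2+ms/\omega)/\Lambda\le2\mu s^2/\Lambda$. When the scheme succeeds, (3) and $A^TA\succeq\Lambda I$ also give $\|\Lambda\tilde x-\Lambda x^*\|_2^2\le2\epsilon\Lambda$.

Round each group of $\Lambda\tilde x$ to the nearest signed standard basis vector. A group that is rounded incorrectly contributes at least $\frac12$ to $\|\Lambda\tilde x-R_i\|_2^2$. Counting all $s$ groups as incorrect when the scheme fails, the expected number of incorrect groups is at most
$$\frac s{100}+4\cdot2\epsilon\Lambda+4\cdot\frac{2\mu s^2}\Lambda\le0.03s .$$
The sketches $\mathcal S(e_i)$ can be computed from the seed. Thus $\mathcal S(A)$ and the seed suffice to guess the $ms$ symbols of $R$, each uniform on $2\omega$ values, with average error at most $0.03$. Fact 7(b) gives $K\ge\frac34ms\log(2\omega)=\Omega\big(\frac{sd}\epsilon\log\frac{ed}s\big)$. ∎

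## B Mixed Error Regression with Threshold Sampling

**Proof of Theorem 5.** Theorem 4 achieves the second pair of sizes. For the first, we run the coordinated sampling estimator of Daliri et al. (2025), with threshold sampling and unequal sample sizes.

**Sketching.** Define $p_i$ as in Algorithm 1, with $\pi_i=\ell_i/d$ and $k=\lceil C(d\log d+d/\epsilon)\rceil$. Store $(i,p_i,A_i)$ whenever $h(i)\le p_i$. We may assume $b\ne0$. Put $k'=Cd/\gamma$ and $q_i=\min(1,k'b_i^2/\|b\|_2^2)$. Store $\|b\|_2^2$, and store $(i,b_i)$ whenever $h(i)\le q_i$. Declare failure if the samples exceed $3000k$ or $1000k'$ entries respectively, which has probability at most $2/1000$.

**Estimation.** Let $p_i'=\min(p_i,q_i)$. Define diagonal matrices by $\Psi_{ii}=\mathbb 1[h(i)\le p_i]/p_i$ and $\Psi'_{ii}=\mathbb 1[h(i)\le p_i']/p_i'$, with $\Psi'_{ii}=0$ if $b_i=0$. The decoder can compute $\tilde x=(A^T\Psi A)^+A^T\Psi'b$.

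**Guarantees.** Let $U$ now be an orthonormal basis for the column span of $A$. The matrix Chernoff bound (Tropp, 2012) states that a sum of independent positive semidefinite matrices, with dimension at most $d$, norms at most $\rho$ and total mean $I$, dominates $I/2$ except with probability $de^{-1/(8\rho)}$.

The random summands of $U^T\Psi U$ have norm at most $d/k$ by (4), and its deterministic summands can be split into pieces that small. So $U^T\Psi U\succeq I/2$ with probability at least $999/1000$. On this event, with $y=b-Ax^*$,
$$A(\tilde x-x^*)=U(U^T\Psi U)^{-1}\big[U^T(\Psi-I)y+U^T(\Psi'-\Psi)b\big],$$
where we used $U^Ty=0$. Each term in brackets is a sum of independent mean-zero vectors, and
$$\mathbb E\|U^T(\Psi-I)y\|_2^2\le\frac dk\mathrm{OPT},\qquad\mathbb E\|U^T(\Psi'-\Psi)b\|_2^2=\sum_{i:\,0<q_i<p_i}\ell_ib_i^2\Big(\frac1{q_i}-\frac1{p_i}\Big)\le\frac d{k'}\|b\|_2^2 .$$
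For large $C$, Markov's inequality and (3) give (2) with overall probability at least $99/100$.

**Lower Bounds.** Guarantee (2) implies excess cost at most $2\epsilon\|b\|_2^2$, so Lemma 11 gives $K=\Omega(sd/\epsilon)$.

Next, let $b$ consist of $N=d\lfloor1/(200\epsilon)\rfloor$ random signs followed by zeros. Split the signs into blocks of size $d$. For each block $T$, the decoder can itself sketch $A=(e_i)_{i\in T}$. On success it obtains $\|\tilde x-b_T\|_2^2\le2\epsilon N\le d/100$. Taking signs recovers the entries with average error probability at most $0.02$, so $L\ge3N/4$ by Fact 7(b).

Finally, use the instance of Section 4 with $\Sigma=\{\pm1\}$ and $m+r=\lfloor r/(100\gamma)\rfloor$. It fits because $n\ge d^2/\gamma$. On success, $\|A\tilde x-b^c\|_2^2\le\gamma(m+r)\le r/100$, so at most $r/100$ of the coefficients on the unit vectors have the wrong sign. Lemma 10 gives $\frac34r\le rL/(m+r)+K/r$. Hence $L\ge(m+r)/2=\Omega(d/\gamma)$ or $K\ge r^2/4=\Omega(d^2)$. ∎

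## C Further Lower Bounds for Linear Sketches, Joins, and Streams

**Proof of Theorem 6.** Consider the following game. Player 1 sees $A^1$ and writes a message $M$ of $K$ bits. Player 2 sees $M$ and $b$ and writes a message $M'$ of $L=\lfloor n^{1/4}\rfloor$ bits. Player 3 sees $M$, $M'$ and $A^2$, and must achieve (1) for $A=[A^1,A^2]$ with probability at least $99/100$.

Each part of the theorem reduces to this game. Part 2 is immediate. In part 1, Player 1 sends the sketch of $[A^1,0]$, and Player 3 adds the sketch of $[0,A^2]$. In part 3, the players pass on the memory state. If that state exceeds $n^{1/4}\ge n^{1/20}d^2/\epsilon$ bits, the claimed bound already holds. So it suffices to show that $K=\Omega(d^2\epsilon^{-1}\log n)$ in the game.

**The Instance.** Set
$$r=\Big\lfloor\frac{d-1}2\Big\rfloor,\qquad N=r\Big\lfloor\frac1{450\epsilon}\Big\rfloor,\qquad D=\Big\lfloor\frac{\log n}{20}\Big\rfloor,\qquad Q=2^D,\qquad m=LNQ .$$
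For small enough $\epsilon_0$, we have $N\ge1$ and $D\ge8$. Let $\Sigma$ consist of the $Q$ integers $\sum_{j=0}^{D-1}4^j\zeta_j$ with $\zeta_j\in\{\pm1\}$. An *item* is a pair (index, value) in $[n]\times\Sigma$.

Using independent uniform items, draw lists $a_1,\dots,a_r$ of length $m$ and a hidden list $(\iota_u,z_u)_{u\in[N]}$. There are $rm+N\le2rNLQ\le\sqrt n/900$ items, so their indices are distinct with probability at least $99/100$.

Column $c$ of $A^1$ has the entries listed in $a_c$. Fix $c\in[r]$, and let $b$ have the entries listed in $a_c$ and in the hidden list. A player whose own items have a repeated index uses the zero input. Let $\kappa_c=\mathsf I(M;a_c)$. By Fact 7(a), $\sum_c\kappa_c\le K$. We bound $\kappa_c$ by estimating $\mathsf H(z\mid M,M',\iota)$ from both sides.

**Upper Bound on the Entropy.** We recover the digits of $z$ from the top down, as in augmented indexing reductions (Clarkson and Woodruff, 2009). Write $z_u=\sum_j4^j\zeta_{u,j}$ and $z_u^{>j}=\sum_{j'>j}4^{j'}\zeta_{u,j'}$. Then $z_u-z_u^{>j}$ has sign $\zeta_{u,j}$ and magnitude between $\frac23 4^j$ and $\frac43 4^j$.

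Split $[N]$ into blocks of size $r$. For a block $T$ and a digit $j$, let $A^2$ have the columns $e_{\iota_u}$ for $u\in T$, the column $\sum_{u\notin T}z_u^{>j}e_{\iota_u}$, and a zero column if needed. If all indices are distinct, $A$ has at most one non-zero per row and $\mathrm{OPT}\le2N16^j$.

Let $\tilde z_u$ be the coefficient that Player 3 returns for $e_{\iota_u}$. The optimal coefficient is $z_u$, so on success (3) gives
$$\sum_{u\in T}(\tilde z_u-z_u)^2\le2\epsilon N16^j .$$
Guess $\zeta_{u,j}$ to be the sign of $\tilde z_u-z_u^{>j}$. Each wrong guess contributes at least $\frac49 16^j$ to the sum, so at most $4.5\,\epsilon N\le r/100$ guesses are wrong. Including failures and repeated indices, the average error probability is at most $0.03$. The guesses use only $M$, $M'$, $\iota$ and the higher digits. By Fact 7(b),
$$\mathsf H(z\mid M,M',\iota)\le ND/4.\tag{7}$$

**Lower Bound on the Entropy.** Fix the seed. Draw uniformly random distinct positions $\theta_1,\dots,\theta_N\in[m+N]$. Form a list $w$ by placing the $u$th hidden item at position $\theta_u$ and filling the other positions with $a_c$ in order. Then $w$ consists of independent uniform items and is independent of $\theta$. Moreover, $M'$ is a function of $(M,w)$, and $\mathsf I(M;w,\theta)=\mathsf I(M;a_c)$.

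Let $P$ be the law of $(M,w,\theta)$. Let $P'$ be the product of the law of $M$ and the law of $(w,\theta)$. Let $q(\cdot\mid M,M',\iota)$ be the conditional law of $z$ under $P$, chosen arbitrarily where the condition has probability zero. View $f=q(z\mid M,M',\iota)$ as a function of $(M,w,\theta)$. Jensen's inequality gives
$$-\mathsf H(z\mid M,M',\iota)=\mathbb E_P\log f\le\mathrm{KL}(P\,\|\,P')+\log\mathbb E_{P'}f=\mathsf I(M;a_c)+\log\mathbb E_{P'}f.\tag{8}$$

We bound $\mathbb E_{P'}f$ by a moment argument in the style of Impagliazzo and Kabanets (2010). Under $P'$, fix $M$ and the indices in $w$. The list $v$ of values in $w$ remains uniform, and $\iota$ is a function of $\theta$. For $\beta\in\{0,1\}^L$, put $f_\beta(v)=\mathbb E_\theta\,q(v_\theta\mid M,\beta,\iota(\theta))$. The conditional expectation of $f$ is
$$\mathbb E_vf_{M'}(v)\le\Big(\sum_\beta\mathbb E_vf_\beta(v)^L\Big)^{1/L}.$$

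Consider $L$ independent trials, each of which draws $\theta$ and then guesses $v_\theta$ by sampling from $q(\cdot\mid M,\beta,\iota(\theta))$. The probability that all guesses are correct is $\mathbb E_vf_\beta(v)^L$. The trials are independent of $v$, so this is at most $\mathbb E\,Q^{-Z}$, where $Z$ is the number of distinct positions drawn.

Reveal the $LN$ positions one at a time. Each repeats an earlier position with conditional probability at most $LN/m=1/Q$. Each step therefore multiplies $Q^{-Z}$ by a factor with conditional expectation at most $2/Q$, and $\mathbb E\,Q^{-Z}\le(2/Q)^{LN}$. Summing over the $2^L$ strings $\beta$ gives $\mathbb E_{P'}f\le2(2/Q)^N$. Substituting into (8) and averaging over the seed,
$$\mathsf H(z\mid M,M',\iota)\ge N(D-1)-1-\kappa_c.\tag{9}$$

By (7), (9) and $D\ge8$, we have $\kappa_c\ge\frac34ND-N-1\ge ND/2$ for every $c$. Hence $K\ge rND/2=\Omega(d^2\epsilon^{-1}\log n)$. ∎
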